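# Limits of Contrast: Boundedness of Contrastive Explanations Is Undecidable in $\mathcal{EL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood, Sharma, Ngonga Ngomo and Tiwari explain "why $P$ instead of $Q$" by cancelling the common part of two justifications, where the one for $Q$ rests on a subset-minimal abductive hypothesis. We ask how much an $\mathcal{EL}$ TBox guarantees to cancel, over all flat ABoxes with at most $n$ assertions. The trivial size bound $n+O(1)$ is tight, even for entity contrasts, where their paper asserts divergence zero. Our main result is that no algorithm separates the TBoxes that always admit explanations of size at most $4$ from those with worst-case divergence $n-O(1)$. Deciding whether any constant bound exists is $\Sigma^0_2$-hard, and $\Sigma^0_2$-complete for flat hypotheses. The constant has no computable upper bound, and unbounded growth can be slower than any prescribed computable rate. All results hold for both entity and concept contrasts. For plain justifications, boundedness is decidable.

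**Keywords:** Description logic · Contrastive explanations · Justifications · Undecidability

## 1 Introduction

A justification for an entailment in a description logic (DL) can be as large as the data. Contrastive explanations (CEs) promise to be shorter. Following Lipton [10], Mahmood et al. [12] compare a justification for a *fact* $P$ with one for a *foil* $Q$ and report only the difference. They measure a CE by its *size*, and by its *divergence*, which also discounts missing assertions that mirror those of the fact.

For $\mathcal{EL}$, they show that every question over a knowledge base (KB) $\mathcal K$ has a CE of size at most $|\mathcal K|+1$ [12, proof of Prop. 1], and that large justifications can cancel almost completely [12, Thm. 2]. For questions that contrast two individuals, they state that renaming a justification always gives divergence zero [12, Thm. 3]. This last statement fails under their definition of a hypothesis.

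**Example 1.** Consider the TBox with the axioms
$$\mathsf{Qualified}\sqcap\mathsf{Trusted}\sqsubseteq\mathsf{Hired},\qquad \exists\mathsf{endorsedBy}.\mathsf{Trusted}\sqsubseteq\mathsf{Trusted}.$$
The ABox contains $\mathsf{Qualified}(\text{Alice})$, an $\mathsf{endorsedBy}$-path $\text{Alice},c_1,\dots,c_k$, and the assertions $\mathsf{Trusted}(c_k)$ and $\mathsf{Trusted}(\text{Bob})$. Why is Alice hired and not Bob?

Renaming proposes to add $\mathsf{Qualified}(\text{Bob})$ and $\mathsf{endorsedBy}(\text{Bob},c_1)$. This set is not subset-minimal, as [12, Def. 2] requires. In fact, every hypothesis is a single concept assertion about Bob, so no justification for the foil mentions any $c_i$. The ABox has $k+3$ assertions, and every CE has divergence at least $k$. □

One would therefore like to test an ontology in advance and learn whether its CEs stay small on all data. For justifications such a test exists. We prove that for CEs it does not. Our contributions concern $\mathcal{EL}$ TBoxes, flat ABoxes with at most $n$ assertions, and both kinds of contrast.

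- No algorithm separates "size at most $4$ on every ABox" from "worst-case divergence $n-O(1)$" (Theorem 2).
- Boundedness of size, or of divergence, is $\Sigma^0_2$-hard, and $\Sigma^0_2$-complete for flat hypotheses. When a bound exists, it has no computable upper estimate (Theorem 3).
- The worst case can be $\Theta(\log n)$. It can also be unbounded and grow more slowly than any prescribed computable rate (Theorem 4).

Section 2 fixes notation. Section 3 makes the size of CEs follow the weights of solutions to a correspondence problem. Section 4 derives the three theorems, and Section 5 concludes.

**Related Works.** The complexity results of [12] concern a single given KB. So do those of Koopmann et al. [9], who use a different, pattern-based notion of CE. Hypothesis sizes are studied in [8], and minimal supports of queries in [1,15].

The closest question over all ABoxes is first-order rewritability, which for atomic queries in $\mathcal{EL}$ is decidable in exponential time [2]. Boundedness is also decidable for monadic Datalog [4], though not for general Datalog [6]. All TBoxes constructed below are monadic Datalog programs.

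Undecidability is known in $\mathcal{EL}$ for model-conservative extensions [11] and for reasoning in minimal models [5]. Those problems quantify over models, whereas each of our KBs has a least model, computable in polynomial time.

We borrow two ideas. Bonatti and Peron [3] use a fixpoint over injective functional roles, anchored at one element, to force paths to meet. Proposition 1 adapts this idea, and the minimality of justifications takes the place of their number restrictions, inverses and nominals. Proposition 2 is the textbook reduction to Post's correspondence problem [13], with weights added.

## 2 Preliminaries

$\mathcal{EL}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists r$. A TBox is a finite set of concept inclusions. An assertion is *flat* if it has the form $A(a)$ for a concept name $A$, or $r(a,b)$. We also call $r(a,b)$ an *$r$-edge*. A KB is $\mathcal K=\mathcal T\cup\mathcal A$ for a TBox $\mathcal T$ and a finite set $\mathcal A$ of flat assertions. Such a KB is always consistent, so conflicts do not arise.

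**Reasoning Problems in DLs.** We recall the notions of [12]. A *contrastive question* (CQ) is a pair $(P,Q)$ of assertions over the signature of $\mathcal K$ with $\mathcal K\models P$ and $\mathcal K\not\models Q$. It has *entity type* $C$ if it is $(C(x),C(y))$, and *concept type* $(C,D)$ if it is $(C(x),D(x))$. Here $C$ and $D$ are concept names. The associated *renaming* is $x\mapsto y$ or $C\mapsto D$, respectively.

A *justification* [7] for $P$ is a subset-minimal $\mathcal J\subseteq\mathcal K$ with $\mathcal J\models P$. A *hypothesis* is a subset-minimal set $\mathcal H$ of assertions over the signature of $\mathcal K$ with $\mathcal K\cup\mathcal H\models Q$. A justification for $Q$ is a subset-minimal $\mathcal J'\subseteq\mathcal K\cup\mathcal H$ with $\mathcal J'\models Q$, for some hypothesis $\mathcal H$.

One may require hypotheses to be flat, or allow arbitrary $\mathcal{EL}$ assertions in them. Unless stated otherwise, our results hold under both conventions.

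An axiom $\alpha$ on the fact side *corresponds* to an axiom $\beta$ on the foil side if $\beta$ is $\alpha$ or its renaming. The CE given by $\mathcal J$ and $\mathcal J'$ is $\mathcal E=\langle\mathcal E_{\rm fact},\mathcal E_{\rm foil+},\mathcal E_{\rm foil-}\rangle$. Its first two components are what remains of $\mathcal J$ and $\mathcal J'\cap\mathcal K$ after deleting corresponding axioms, and $\mathcal E_{\rm foil-}=\mathcal J'\setminus\mathcal K$. (Definition 5 of [12] prints "or" where its Examples 12 and 14 use "and". We follow the examples.)

The *size* $|\mathcal E|$ counts the axioms in all three components. The *divergence* $\sigma^{\rm div}(\mathcal E)$ counts those that remain after also deleting corresponding axioms from $\mathcal E_{\rm fact}$ and $\mathcal E_{\rm foil+}\cup\mathcal E_{\rm foil-}$. We use these definitions only through the inequalities
$$|\{\alpha\in\mathcal J\setminus\mathcal J' : \text{the renaming fixes }\alpha\}|\ \le\ \sigma^{\rm div}(\mathcal E)\ \le\ |\mathcal E|\ \le\ |\mathcal J\triangle\mathcal J'|. \tag{1}$$
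Our results therefore also cover the CEs of [12] based on the plain symmetric difference.

**Definition 1.** For a TBox $\mathcal T$ and a type $\tau$, let $\mathrm{size}_{\mathcal T,\tau}(n)$ be the least $k\ge0$ such that every CQ of type $\tau$, in every KB $\mathcal T\cup\mathcal A$ with $|\mathcal A|\le n$, has a CE of size at most $k$. Define $\mathrm{div}_{\mathcal T,\tau}(n)$ likewise for divergence.

The ABox may use any names. Both functions are non-decreasing, and the choice $\mathcal J'=\{Q\}$ gives
$$\mathrm{div}_{\mathcal T,\tau}(n)\le\mathrm{size}_{\mathcal T,\tau}(n)\le n+|\mathcal T|+1.$$

**Derivations.** All our inclusions have a concept name on the right. Over flat assertions, $A(a)$ is then entailed iff it has a *derivation*. This is a finite tree of concept assertions in which each node is asserted or is obtained by applying an inclusion. To *apply* $E\sqsubseteq A$ *at* $a$, one matches $E$ along edges starting from $a$. The concept names in $E$ yield the *premises*, which are the children of the node.

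A derivation can be chosen so that no node repeats on a branch. Every derivation of an assertion from one of its justifications uses all axioms of that justification.

## 3 Correspondence Problems as Contrastive Questions

We build a TBox in which a fact can be derived by walking along a path that spells a candidate solution to a correspondence problem. The hypothesis for the foil enables a shortcut, which succeeds only if the candidate is a solution. Minimality then removes from the foil's justification every assertion that only the walk needs.

### 3.1 Formalizing Candidates as Tracks

**Definition 2.** A *system* $\Pi$ is a finite list of pairs $(u_i,v_i)$ of non-empty words, some of them *marked*. It has a *start pair*, whose two words begin with $\triangleright$, and a different *end pair*, whose two words end with $\#$. The letters $\triangleright$ and $\#$ occur nowhere else. The remaining pairs are *inner*.

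A *candidate* consists of the start pair, any sequence of inner pairs, and the end pair. It is a *solution* if its $u$-words and its $v$-words concatenate to the same word. The *length* of a solution is the length of that word, and its *weight* is the number of occurrences of marked pairs. Let $w_\Pi(n)$ be the largest weight of a solution of length at most $n$, or $0$ if there is none.

For every pair, introduce one role name for each letter position of $u_iv_i$. Let $R$ be the set of these roles. Each role has a *letter* and a *side*, which is $1$ in $u_i$ and $2$ in $v_i$. The first role of a marked pair is *marked*. Let $f$ be the first role of the start pair, and let $e_1,e_2$ be the roles with letter $\#$ on sides $1,2$.

Call $r'$ a *successor* of $r$, written $r\to r'$, in two cases:

- $r'$ is the position after $r$ in the same pair;
- $r$ is last in a pair other than the end pair, and $r'$ is first in a pair other than the start pair.

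Candidates correspond to chains $f=r_1\to\dots\to r_m=e_2$. All successors of a role have the same side. Moreover, $f$ is not a successor of any role, and $e_2$ has no successor.

A *track* for such a chain is a set
$$\mathcal M=\{r_j(d_j,d_{j+1}) : 1\le j\le m\}$$
in which $d_j\ne d_{j'}$ whenever $j\ne j'$ and $r_j,r_{j'}$ have the same side. It has exactly $m$ edges. It is *aligned* if both sides have equally many edges and, for every $i$, the $i$-th edges of the two sides have the same source and the same letter. A candidate has an aligned track iff it is a solution.

A *hop* is a chain $p_1\to\dots\to p_k$ with $k\ge1$, where $p_2,\dots,p_k$ lie on the side opposite to $p_1$, and $p_k$ has a successor on the side of $p_1$. Its side and letter are those of $p_1$. Hops have length at most $L:=1+\max_i\max(|u_i|,|v_i|)$. For a hop $\pi$, write $\exists\pi.X$ for $\exists p_1.\cdots\exists p_k.X$.

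Let $\mathcal X$ consist of the following inclusions.

- **(X1)** $\exists e_1.\top\sqcap\exists e_2.\top\sqsubseteq X$.
- **(X2)** $\exists\pi.X\sqcap\exists\pi'.X\sqsubseteq X$, for all hops $\pi$ of side $1$ and $\pi'$ of side $2$ with the same letter.

**Proposition 1.** *Let $\mathcal M$ be a track. Then $\mathcal X\cup\mathcal M\models X(d_1)$ iff $\mathcal M$ is aligned. In that case, every derivation of $X(d_1)$ from $\mathcal X\cup\mathcal M$ uses all of $\mathcal M$.*

**Proof.** List the sources of the side-1 edges from last to first as $a_1,\dots,a_k$, and those of the side-2 edges as $a'_1,\dots,a'_l$. Neither list has repetitions, and $a_k=d_1$.

A path in $\mathcal M$ labelled by a hop follows consecutive positions. Indeed, after position $j$ the next role has the side of $r_{j+1}$, and only one edge of that side leaves $d_{j+1}$. Hence the paths labelled by side-1 hops are exactly the segments from $a_i$ to $a_{i-1}$, for $i\ge2$. The same holds on side 2.

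Let $I\ge0$ be largest such that, for all $i\le I$, we have $a_i=a'_i$ and the two edges leaving $a_i$ have the same letter. Put $Y=\{a_1,\dots,a_I\}=\{a'_1,\dots,a'_I\}$. By induction, $X$ is derivable on $Y$.

Conversely, we show that $Y$ is closed under $\mathcal X$. If (X1) applies at $d$, then $d=a_1=a'_1$, so $d\in Y$. Suppose (X2) applies at $d$ with both premises in $Y$. Then $d=a_i=a'_j$ with $a_{i-1},a'_{j-1}\in Y$. As the lists have no repetitions, $i,j\le I+1$. If $d\notin Y$, then $i=j=I+1$. The two letters agree, which contradicts the choice of $I$.

Thus $X(d_1)$ is entailed iff $I=k$. In that case the side-2 edge leaving $a'_k$ has letter $\triangleright$, so $l=k$. Hence $I=k$ holds iff $\mathcal M$ is aligned.

Finally, in an aligned track, deriving $X(a_i)$ uses both edges leaving $a_i$, and for $i\ge2$ it has the premise $X(a_{i-1})$. So deriving $X(a_k)$ uses every edge. □

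### 3.2 Constructing the TBox

The TBox $\mathcal T_\Pi$ has four groups of axioms. The *top axioms* are:

- **(T1)** $\exists s.Z\sqsubseteq C$.
- **(T2)** $N\sqcap\exists s.\top\sqsubseteq C$.
- **(T3)** $F\sqsubseteq Z$.

The *shortcut axioms* are $\mathcal S=\mathcal X\cup\{\gamma\}$, where
$$\gamma\ :=\ X\sqcap\exists s.\top\sqsubseteq Z.$$
For $\alpha\in\mathcal S$, let $A_\alpha$ be its right-hand side and $t_\alpha$ a fresh role. Put $U=R\cup\{t_\alpha:\alpha\in\mathcal S\}$.

For the *walk axioms*, let $W_f:=Z$, and let $W_r$ be a fresh concept name for every other $r\in R$. Let $B_r$ be $B$ if $r$ is marked, and $\top$ otherwise.

- **(W1)** $B_r\sqcap\exists r.W_{r'}\sqsubseteq W_r$, for all $r\to r'$.
- **(W2)** $\exists e_2.\big(\sqcap_{\alpha\in\mathcal S}\,\exists t_\alpha.A_\alpha\big)\sqsubseteq W_{e_2}$.

The *fault axioms* use $G_0:=\top$ and fresh names $G_1,\dots,G_{L+1}$.

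- **(F1)** $\exists r.\top\sqcap\exists r'.\top\sqsubseteq F$, for distinct $r,r'\in R$ of the same side.
- **(F2)** $\exists p.G_i\sqsubseteq G_{i+1}$ and $\exists t_\alpha.G_{L+1}\sqsubseteq F$, for $p\in U$, $0\le i\le L$ and $\alpha\in\mathcal S$.
- **(F3)** $\exists t_\gamma.\exists f.\top\sqsubseteq F$.
- **(F4)** $\exists p.F\sqsubseteq F$, for $p\in U$.

We also use $\mathcal T^+_\Pi:=\mathcal T_\Pi\cup\{\exists b.B\sqsubseteq B\}$, with a fresh role $b$.

Justifications contain TBox axioms, so one could evade the shortcut by omitting an axiom of $\mathcal S$. Axiom (W2) lets the data force all of $\mathcal S$ into a justification that uses the walk. The fault axioms give malformed ABoxes a small CE.

In a derivation of $Z(z)$, the nodes of the form $W_r(d)$, including those of the form $Z(d)$, form a single path from the root. We call it the *spine*. To see this, note that (W1) and (W2) each have exactly one such premise, and no other axiom usable in the derivation has any. In particular, $\gamma$ is applied at most once, at the last node of the spine. This application is the only use of an $s$-edge in the derivation.

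### 3.3 Bounding the Explanations

**Theorem 1.** *Let $\Pi$ be a system, and let $\tau$ be the entity type $C$ or the concept type $(Z,C)$.*

*(a) If $\Pi$ has no solution, then $\mathrm{size}_{\mathcal T,\tau}(n)\le4$ for all $n$ and both $\mathcal T\in\{\mathcal T_\Pi,\mathcal T_\Pi^+\}$.*

*(b) If $\Pi$ has a solution of positive weight, then $\mathrm{div}_{\mathcal T^+_\Pi,\tau}(n)\ge n-O(1)$.*

*(c) There is a constant $c$ such that, for all $n\ge c$,*
$$w_\Pi(\lfloor (n-c)/3\rfloor)\le\mathrm{div}_{\mathcal T_\Pi,\tau}(n)\le\mathrm{size}_{\mathcal T_\Pi,\tau}(n)\le w_\Pi(n)+c.$$

**Proof.** We treat both types together. The foil is $Q=C(y)$, and the fact $P$ is $C(x)$ or $Z(y)$. Let $\mathcal T\in\{\mathcal T_\Pi,\mathcal T_\Pi^+\}$.

**Upper bounds.** Let $(P,Q)$ be a CQ in $\mathcal K=\mathcal T\cup\mathcal A$, where $|\mathcal A|\le n$. By (1), it suffices to find justifications $\mathcal J$ for $P$ and $\mathcal J'$ for $Q$ with a small symmetric difference. We only add single flat assertions. These are minimal hypotheses because $\mathcal K\not\models Q$.

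If $P=C(x)$ is asserted or follows by (T2), it has a justification with at most three axioms. Taking $\mathcal J'=\{Q\}$ gives $|\mathcal J\triangle\mathcal J'|\le4$. So in the entity case we may assume that every derivation of $P$ applies (T1) at its root.

Call $z$ an *anchor* if $s(x,z)\in\mathcal A$ in the entity case, and if $z=y$ in the concept case. Put $\mathcal D_z=\{\text{(T1)},s(x,z)\}$ in the first case and $\mathcal D_z=\emptyset$ in the second.

Suppose $\mathcal K\models F(z)$ for some anchor $z$. Let $\mathcal J_0$ consist of (T3) and a justification for $F(z)$. That justification mentions none of $s,Z,C$. Hence $\mathcal J_0\cup\mathcal D_z$ and $\mathcal J_0\cup\{\text{(T1)},s(y,z)\}$ are justifications for $P$ and $Q$, and they differ in two axioms. From now on, assume that $F$ is entailed at no anchor.

Take any justification $\mathcal J$ for $P$. It consists of $\mathcal D_z$ and the axioms used by a derivation $\delta$ of $Z(z)$, for some anchor $z$. We choose $\delta$ without repetitions on branches. Put $h=s(y,z)$. Then $\{h\}$ is a hypothesis, and we pick a justification
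$$\mathcal J'\subseteq\mathcal J\cup\{\text{(T1)},h\}$$
for $Q$.

We first check that $\mathcal J'\models Z(z)$. As $\mathcal J'$ contains neither $Q$ nor (T2), it contains an edge $s(y,z')$ with $\mathcal J'\models Z(z')$. If $z'\ne z$, this edge lies in $\mathcal A$ and can replace $h$ in any application of $\gamma$. Then $\mathcal K\models Z(z')$ and so $\mathcal K\models Q$, a contradiction. Hence there is a derivation $\delta'$ of $Z(z)$ from $\mathcal J'$.

Let $\mathcal O$ be the set of $s$-edges used by $\delta$, so $|\mathcal O|\le1$. Suppose that $\delta'$ does not apply $\gamma$ at $y$, or that $\delta$ does. Then $\delta'$ does not need $h$, or can use the edge in $\mathcal O$ instead. Therefore
$$(\mathcal J\cap\mathcal J')\cup\mathcal O\cup\mathcal D_z\models P.$$
By minimality of $\mathcal J$, we get $\mathcal J\setminus\mathcal J'\subseteq\mathcal O\cup\mathcal D_z$. So $\mathcal J\triangle\mathcal J'\subseteq\mathcal O\cup\mathcal D_z\cup\{\text{(T1)},h\}$, which has at most four elements. One case remains.

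*Claim 1. Suppose that $\delta'$ applies $\gamma$ at $y$ and $\delta$ does not. Then $\Pi$ has a solution of length at most $n$. If $\mathcal T=\mathcal T_\Pi$, then $|\mathcal J\triangle\mathcal J'|$ is at most its weight plus a constant depending only on $\Pi$.*

*Proof of Claim.* We have $\gamma\in\mathcal J'$ and hence $\gamma\in\mathcal J$. So the spine of $\delta$ ends by applying $\gamma$ at some $g\ne y$. This spine has more than one node. Otherwise $\mathcal J$ would contain no walk axiom, and $\delta'$ would apply $\gamma$ only at $z=g$.

Since $Z$ is never a premise of (W1), the spine begins with $W_{r_1}(d_1),\dots,W_{r_m}(d_m)$, where $d_1=z$ and $f=r_1\to\dots\to r_m=e_2$. It then applies (W2), using edges $e_2(d_m,d_{m+1})$ and $t_\alpha(d_{m+1},g_\alpha)$ and subderivations $\delta_\alpha$ of $A_\alpha(g_\alpha)$. By (F4), $F$ is entailed at none of $d_1,\dots,d_{m+1}$. This has three consequences.

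1. The set $\mathcal M=\{r_j(d_j,d_{j+1}):1\le j\le m\}$ is a track. Two positions with the same side and source would repeat a node of the spine or trigger (F1).
2. By (F2), no path of $L+1$ edges with roles in $U$ starts at any $g_\alpha$. Let $V$ be the set of individuals reachable from the $g_\alpha$ along such edges, including the $g_\alpha$. No $d_j$ lies in $V$, since otherwise some $g_\alpha$ would lie on a cycle.
3. By (F3), no $f$-edge leaves $g_\gamma$. So the spine ends there, and $g=g_\gamma$. The only $t_\gamma$-edge in $\mathcal J$ is thus $t_\gamma(d_{m+1},g)$.

If the spine of $\delta'$ had more than one node, its last node $Z(y)$ would be a premise of (W2). By item 3 this would give $y=g$. Hence $\delta'$ applies $\gamma$ at its root, and it contains a derivation of $X(d_1)$ from $\mathcal J\cap\mathcal J'$.

All $X$-assertions of $\mathcal J$ are used in the $\delta_\alpha$, so they concern individuals in $V$. Likewise, all $R$-edges of $\mathcal J\setminus\mathcal M$ start in $V$. By item 2, the derivation of $X(d_1)$ therefore uses only $\mathcal X\cup\mathcal M$. Proposition 1 shows that $\mathcal M$ is aligned and that $\mathcal M\subseteq\mathcal J'$. Its candidate is a solution of length $m/2\le n$.

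Now let $\mathcal T=\mathcal T_\Pi$. The set $\mathcal J\setminus\mathcal M$ contains one assertion $B(d_j)$ for each marked $r_j$. Otherwise it contains only TBox axioms, $\mathcal D_z$, the $t_\alpha$-edges, and the assertions used by the $\delta_\alpha$. The premises of (X2) lie at least one edge further along, so by item 2 each $\delta_\alpha$ has height at most $L+2$. It thus uses a number of assertions bounded in terms of $\Pi$. Since $|\mathcal J'\setminus\mathcal J|\le2$, the claim follows. ◁

This proves (a) and the upper bound in (c).

**Lower bounds.** Fix a solution of length $k$ and weight $\omega$. Let $\mathcal A$ consist of the following assertions.

- An aligned track $\mathcal M$ for the solution, with $d_1=y$ and a fresh endpoint $o=d_{m+1}$.
- The set $\mathcal B=\{B(d_j): r_j\text{ is marked}\}$.
- The assertions $N(y)$ and $s(x,y)$, with $x$ fresh.
- For each $\alpha\in\mathcal S$, an edge $t_\alpha(o,g_\alpha)$ and the left-hand side of $\alpha$, written as a tree of flat assertions on fresh individuals with root $g_\alpha$.

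Marked roles have side 1, so $|\mathcal B|=\omega\le k$. If $\mathcal T=\mathcal T^+_\Pi$ and $\omega>0$, we may also replace one assertion $B(d_j)$ by a fresh $b$-path of any length, leading from $d_j$ to an individual asserted to be in $B$. We count all these assertions as part of $\mathcal B$. In either case,
$$|\mathcal A|=2k+|\mathcal B|+c_0 \tag{2}$$
for a constant $c_0$ depending only on $\Pi$.

Let $\mathcal K=\mathcal T\cup\mathcal A$. The walk axioms derive $Z(y)$, and hence $C(x)$. No $s$-edge leaves $y$, so $\mathcal K\not\models C(y)$. Thus both choices of $(P,Q)$ are CQs.

Every individual has at most one outgoing edge per side. The trees have depth at most $L$, and no $f$-edge leaves $g_\gamma$. So $F$ is entailed nowhere, even after adding $s$-edges.

*Claim 2. Suppose a derivation of $Z(z)$ from $\mathcal K$, possibly with one additional $s$-edge leaving $y$, applies (W1) at its root. Then $z=y$, and the derivation uses all of $\mathcal M\cup\mathcal B\cup\mathcal S$.*

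*Proof of Claim.* No $W_r$ with $r\ne f$ is asserted, so the spine reaches (W2). Thus $z$ has an outgoing $f$-edge and reaches $o$ along $R$-edges. Only $y$ has both properties. At each step the side of the next role is determined, and so is the next edge. The spine therefore follows the whole track and uses $\mathcal M\cup\mathcal B$.

It remains to see that $A_\alpha(g_\alpha)$, which is not asserted, can only be derived by $\alpha$. For $\alpha=\gamma$, this holds because $g_\gamma$ has no $f$-edge and $F$ is entailed nowhere.

For $\alpha\in\mathcal X$, the tree consists of two paths that begin on different sides. No individual below the root has two outgoing edges, so below the root $X$ holds only where it is asserted. That is nowhere for (X1), and at the two leaves for (X2). Hence an axiom of the form (X2) applies at $g_\alpha$ only if it is $\alpha$. The same holds for (X1), because no hop begins with $e_2$. ◁

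In $\mathcal K$, the fact $C(x)$ can only be derived from $Z(y)$, and $Z(y)$ only by (W1). By Claim 2, every justification for $P$ contains $\mathcal B$.

*Claim 3. Every justification $\mathcal J'$ for $Q$ is disjoint from $\mathcal B$.*

*Proof of Claim.* Let $\mathcal H$ be the underlying hypothesis. For the purpose of derivations, unfold each complex assertion into a tree on fresh individuals. This does not affect whether $C(y)$ is entailed.

To derive $C(y)$, some $h\in\mathcal H$ must supply $C(y)$ itself or an $s$-edge leaving $y$. By $N(y)$ and (T2), already $\mathcal K\cup\{h\}\models C(y)$. So $\mathcal H=\{h\}$, where $h$ is a concept assertion $E(y)$ or an edge $s(y,z)$.

If $h=E(y)$, all $s$-successors of $y$ lie in the tree for $E$, and no individual of $\mathcal A$ is reachable from them. A derivation of $C(y)$ then uses no assertion of $\mathcal A$ except possibly $N(y)$.

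Let $h=s(y,z)$, and suppose that $\mathcal J'$ meets $\mathcal B$. A derivation of $C(y)$ from $\mathcal J'$ must use that assertion. It therefore applies (T1) to $Z(z)$ and derives $Z(z)$ by (W1). By Claim 2, we have $z=y$ and
$$\mathcal M\cup\mathcal S\cup\{\text{(T1)},s(y,y)\}\subseteq\mathcal J'.$$
The set on the left entails $X(y)$ by Proposition 1, then $Z(y)$ by $\gamma$, and finally $C(y)$. It is disjoint from $\mathcal B$, contradicting the minimality of $\mathcal J'$. ◁

The assertions in $\mathcal B$ mention neither $x$ nor $Z$. By (1), every CE has divergence at least $|\mathcal B|$. For $\mathcal T_\Pi$, equation (2) gives $|\mathcal A|\le3k+c_0$, which completes (c). For $\mathcal T_\Pi^+$, we can make $|\mathcal B|$ any number at least $\omega$ while $k$ stays fixed, which gives (b). □

## 4 Properties of Worst-Case Explanations

We first recall how plain justifications behave. Fix $\mathcal T$ and $C$, and consider the minimal ABoxes that entail $C(x)$ together with $\mathcal T$. If their sizes are unbounded, then for infinitely many $n$ some fact needs all $n$ assertions of its ABox. If their sizes are bounded, every fact has a justification of bounded size. The second case holds exactly when the query is equivalent to a union of conjunctive queries. For $\mathcal{EL}$ this is first-order rewritability, which is decidable in exponential time [2].

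We show that CEs have neither this dichotomy nor its decidability. Throughout, a *machine* is a deterministic Turing machine that starts on a blank one-way infinite tape, never halts and never leaves the tape. Some states other than the initial one are *ticking*. Let $\mathrm{tick}_M(t)$ be the number of steps among the first $t$ that enter a ticking state.

**Proposition 2.** *From a machine $M$ one can compute a system $\Pi_M$ such that, for all $t$,*
$$w_{\Pi_M}(t)\le\mathrm{tick}_M(t)\le w_{\Pi_M}\big(14(t+1)^2\big).$$
*The system has a solution iff $M$ ever ticks, and every solution has positive weight.*

**Proof.** Write configurations with the state before the scanned cell and with an end symbol $\triangleleft$. Let $q_0$ be the initial state, $\Box$ the blank, and $q_*$ a new state symbol. With $a,a',a''$ ranging over tape symbols, we use these rewriting rules:

- $qa\Rightarrow a'q'$ for each right move of $M$, and $a''qa\Rightarrow q'a''a'$ for each left move;
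- $q\triangleleft\Rightarrow q\Box\triangleleft$ for each state $q$ of $M$;
- $q\Rightarrow q_*$ for each ticking state $q$;
- $aq_*\Rightarrow q_*$ and $q_*a\Rightarrow q_*$.

The inner pairs are these rules, the pairs $(a,a)$, and $(\triangleleft,\triangleleft)$. We mark the moves that enter a ticking state. The start pair is $(\triangleright,\ \triangleright q_0\triangleleft)$ and the end pair is $(q_*\triangleleft\#,\ \#)$.

An inner pair contains $\triangleleft$ either not at all, or exactly at the end of both words. The inner pairs of a solution concatenate to words $u,v$ with $u\,q_*\triangleleft=q_0\triangleleft\,v$, so the last inner pair contains $\triangleleft$. Cutting after each such pair gives blocks $(u^1,v^1),\dots,(u^p,v^p)$ with
$$u^1=q_0\triangleleft,\qquad u^{j+1}=v^j,\qquad v^p=q_*\triangleleft.$$
By induction, each $u^j$ contains exactly one state symbol, so each block performs exactly one rewriting step. Conversely, every rewriting sequence from $q_0\triangleleft$ to $q_*\triangleleft$ yields a solution. Its length is two plus the total length of the words in the sequence.

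Such a sequence simulates the first $t$ steps of $M$, where step $t$ ticks, and then erases the tape. There is one for every such $t$, and its weight is $\mathrm{tick}_M(t)$. It inserts at most $t+1$ blanks, so it has at most $3t+4$ words, each of length at most $t+3$. The length of the solution thus lies between $t$ and $14(t+1)^2$. All assertions follow. □

In the next three theorems, $\tau$ is either of the two fixed types from Theorem 1.

**Theorem 2.** *No decidable set of $\mathcal{EL}$ TBoxes contains every $\mathcal T$ with $\mathrm{size}_{\mathcal T,\tau}(n)\le4$ for all $n$, while excluding every $\mathcal T$ with $\mathrm{div}_{\mathcal T,\tau}(n)\ge n-O(1)$.*

*For each fixed $k\ge4$, deciding whether $\mathrm{size}_{\mathcal T,\tau}$ is bounded by $k$ is $\Pi^0_1$-hard, and $\Pi^0_1$-complete for flat hypotheses. The same holds for $\mathrm{div}_{\mathcal T,\tau}$.*

**Proof.** **Membership.** A CQ has finitely many flat hypotheses, so its least size and least divergence are computable. The property quantifies universally over ABoxes and CQs.

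**Hardness.** Given a Turing machine $M_0$, let $M$ simulate $M_0$ on empty input and tick iff the simulation halts. Put $\mathcal T=\mathcal T^+_{\Pi_M}$. If $M_0$ does not halt, Proposition 2 and Theorem 1(a) bound both functions by $4$. If it halts, Theorem 1(b) makes both at least $n-O(1)$. This proves hardness, and a separating set would decide the halting problem. □

**Theorem 3.** *Given an $\mathcal{EL}$ TBox $\mathcal T$, deciding whether $\mathrm{size}_{\mathcal T,\tau}$ is bounded is $\Sigma^0_2$-hard, and $\Sigma^0_2$-complete for flat hypotheses. No total computable function $\beta$ satisfies $\sup_n\mathrm{size}_{\mathcal T,\tau}(n)\le\beta(\mathcal T)$ whenever the supremum is finite. Both statements also hold for $\mathrm{div}_{\mathcal T,\tau}$.*

**Proof.** **Membership.** Prefix the property in Theorem 2 with an existential quantifier over $k$.

**Hardness.** For $\mathcal T=\mathcal T_{\Pi_M}$, Theorem 1(c) and Proposition 2 give, for all sufficiently large $n$,
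$$\mathrm{tick}_M(\lfloor\sqrt n/7\rfloor)\le\mathrm{div}_{\mathcal T,\tau}(n)\le\mathrm{size}_{\mathcal T,\tau}(n)\le\mathrm{tick}_M(n)+c. \tag{3}$$
Here we used $3\cdot14<7^2$. So each of the two functions is bounded iff $M$ ticks finitely often. Deciding whether a recursively enumerable set, given by an index, is finite is $\Sigma^0_2$-complete [14]. For the reduction, let $M$ enumerate the set and tick once for each new element.

For the second statement, let $M$ simulate $M_0$, tick once per simulated step, and stop ticking when $M_0$ halts. If $M_0$ halts after $t$ steps, then by (3) both suprema are finite and at least $t$. Running $M_0$ for $\beta(\mathcal T_{\Pi_M})$ steps would therefore decide whether it halts. □

**Theorem 4.** *There is an $\mathcal{EL}$ TBox $\mathcal T$ for which $\mathrm{size}_{\mathcal T,\tau}(n)$ and $\mathrm{div}_{\mathcal T,\tau}(n)$ are both $\Theta(\log n)$. For every computable, non-decreasing and unbounded $g:\mathbb N\to\mathbb N$, there is one for which both are unbounded and at most $g(n)+O(1)$.*

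**Proof.** For the first part, let $M$ increment a binary counter forever and tick whenever the counter gains a digit. The $j$-th tick occurs at time $2^{\Theta(j)}$. So $\mathrm{tick}_M(t)=\Theta(\log t)$, and (3) applies.

For the second part, let $M$ do the following for $j=1,2,\dots$. It computes the least $t_j$ with $g(t_j)\ge j$, waits $t_j$ steps, and ticks. Then $\mathrm{tick}_M$ is unbounded and $\mathrm{tick}_M(t)\le g(t)$ for all $t$. Again (3) applies. □

## 5 Concluding Remarks

The size bound $|\mathcal K|+1$ of [12] cannot be improved by more than an additive constant, even for a fixed $\mathcal{EL}$ TBox and even for divergence. Restricting the TBox can help. However, every decidable restriction that excludes this worst case also excludes some TBoxes whose questions all have CEs of size at most $4$. The obstacle comes from comparing two minimal justifications, since boundedness for a single one is decidable.

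*Future Work.* Our reduction leaves open whether one can decide that a TBox always admits divergence exactly zero. Claim 3 uses the subset-minimality of hypotheses required in [12], and we do not know whether boundedness becomes decidable without it. It is also open whether it is decidable when conjunction is banned from the left-hand sides of inclusions.
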